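# Estimation of Extreme Quantiles for Functions of Weakly Dependent Random Variables without a Parametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an estimator of quantiles far beyond the range of the data for a known function of $p$ dependent random variables, based on $n$ independent copies of the vector. It needs no copula model, no extreme value condition, and no monotonicity or smoothness. It does need a known bound on the decay of dependence along the components. Suppose that the components are $m$-dependent, the level is $n^{-\gamma}$, and $\log p=n^{o(1)}$. Apart from a vanishing relative error in the level, the estimation error is then at most the effect on the function of altering $\lfloor\gamma\rfloor$ runs of $m+1$ components. After centring, this bound is exactly minimax for functions with differences bounded by one, provided that $\gamma>1$ is not an integer and $p\ge\lfloor\gamma\rfloor(m+1)$. A finite-sample version covers absolutely regular sequences and levels down to $\exp(-n^\theta)$ with $\theta<1/3$. For an arbitrary known dependency graph of treewidth $w$ and $1<\gamma<2$, the minimax error in the same sense is $(w+1)/2+o(1)$.

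*Keywords*: Dependency graph, extreme quantile, minimax error, mixing, sample quantile, tolerance limit, treewidth.

## 1 Introduction

Suppose that we observe independent copies $\mathbf X_1,\dots,\mathbf X_n$ of a random vector $\mathbf X=(X_1,\dots,X_p)$, and that a loss $\xi=h(\mathbf X)$ is computed by a known function $h$. We wish to estimate
$$Q_h(\alpha)=\inf\{c:\ P(h(\mathbf X)>c)\le\alpha\}\tag{1.1}$$
when $n\alpha\to0$. Some assumption is unavoidable, since mass $2\alpha$ can be moved anywhere without being noticed in the sample.

Extreme value theory assumes that the tail of $\xi$ or of $\mathbf X$ has an approximate scaling property, and extrapolates along it; see de Haan and Ferreira (2006) and Drees and de Haan (2015).

Gong, Li, Peng and Yao (2015) took another route. They observed that $\xi$ can be extreme while all the components take ordinary values, so that the ingredients of the rare event are already in the data. They combined the empirical marginals with a parametric vine copula and resampled from the fit. They proved consistency when the copula family is correct and, among other conditions, the part of the event outside the observed marginal ranges is negligible. The extrapolation then rests on the copula family, which cannot be checked on events of probability $o(1/n)$. Two questions remain. Is a parametric model for the dependence needed at all? And what does it cost to reach a given level $\alpha$?

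The results known to us that use neither a tail model nor a copula model concern sums or independent components. Huang, Lam and Liu (2024) study the empirical plug-in estimator for i.i.d. sums, and Duffy and Metcalfe (2005) study estimators of large deviation rate functions. Products of empirical marginals are analysed by Kuntz, Crucinio and Johansen (2022) and, in additive error, by Holzman, Moran and Shlimovich (2026). Multilevel splitting (Au and Beck 2001, Cérou and Guyader 2007) handles general $h$, but needs a simulator of the true law. The block bootstrap (Künsch 1989) and the weighted analogue resampling of Yiou and Jézéquel (2020) recombine observed paths. We know of no guarantee for them for general $h$ at levels $o(1/n)$.

In this paper we show that weak dependence is enough, and we determine the cost. Our estimator $\widehat Q$ is a nested sample quantile of $h$ over paths spliced together from the observations. Suppose that the components are $m$-dependent, $\alpha=n^{-\gamma}$ with $\gamma>1$, and $\log p=n^{o(1)}$. Let $\omega$ be the largest change in $h$ caused by altering $m+1$ consecutive components. Then for every $\epsilon\in(0,1)$, with probability tending to one uniformly in $h$ and in the law of $\mathbf X$,
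$$Q_h\{(1+\epsilon)\alpha\}\ \le\ \widehat Q\ \le\ Q_h\{(1-\epsilon)\alpha\}+\lfloor\gamma\rfloor\,\omega .\tag{1.2}$$
Thus each further factor of $n$ in rarity costs one short run of components. For an average of variables in $[0,1]$ we have $\omega\le(m+1)/p$, which for fixed $m$ and large $p$ is far below the usual scale $p^{-1/2}$. Stationarity is not required, and $m$-dependence can be relaxed to absolute regularity with a known rate.

The last term in (1.2) cannot be avoided. Consider the functions $h$ that change by at most one when a single component changes, and allow a relative error $\epsilon$ in the level as in (1.2). The table gives the minimax error for large $n$ when $\log p=n^{o(1)}$.

| Known dependence structure | Level $\alpha=n^{-\gamma}$ | Minimax error |
|---|---|---|
| $m$-dependent, $p\ge\lfloor\gamma\rfloor(m+1)$ | non-integer $\gamma>1$ | $\lfloor\gamma\rfloor(m+1)/2$ |
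| any dependency graph of treewidth $w$ | $1<\gamma<2$ | $(w+1)/2+o(1)$ |

Several earlier ideas enter the proofs. Reaching a rare event in stages is the principle of splitting. Lemma 1 is a relative of the reverse maximal inequalities of Stein (1969) and Gundy (1969). Lemma 2 uses the comonotone bound in convex order (Meilijson and Nádas 1979). For product measures, the exchange of one uncontrolled coordinate for a factor $n$ in probability appears in the inequality of Talagrand (1995, section 3) on control by several points.

Section 2 describes the estimator. Section 3 gives its finite-sample and asymptotic properties. Section 4 proves the optimality results.

## 2 Methodology

### 2.1 Notation

Let $\mu$ be the law of $\mathbf X$ on $\mathcal X=\prod_{j=1}^p\mathcal X_j$, where the $\mathcal X_j$ are known Borel subsets of Euclidean spaces. Let $h:\mathcal X\to\mathbb R$ be Borel, and put $\bar F(c)=P(\xi>c)$. We write $x_S=(x_j)_{j\in S}$.

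For each $j$ choose a *window* $I_j$ with $j\in I_j\subset\{j,\dots,p\}$, and let $J_j=\{j,\dots,p\}\setminus I_j$. Unless stated otherwise, $I_j=\{j,\dots,\min(j+m,p)\}$. Let $\beta_j$ be the total variation distance between the joint law of $(X_1,\dots,X_j)$ and $\mathbf X_{J_j}$ and the product of their laws. Put
$$\beta=\beta_1+\dots+\beta_p .$$
Then $\beta=0$ for $m$-dependent components. In general $\beta$ is at most $p$ times the coefficient of absolute regularity at lag $m+1$.

For $A\subset\mathcal X$, let $A^{+k}$ be the set of points that agree with some point of $A$ outside a union of $k$ windows. Write $A^+=A^{+1}$. Let $h^{+k}(x)$ be the supremum of $h$ over $\{x\}^{+k}$, and put $\omega=\sup(h^{+1}-h)\in[0,\infty]$. Then
$$\{h^{+k}>c\}=\{h>c\}^{+k},\qquad h\le h^{+k}\le h+k\omega .$$

Projections of Borel sets are analytic, and all sets and functions below are universally measurable (Bertsekas and Shreve 1978, chapter 7). Measures are understood to be completed.

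### 2.2 Estimation for extreme quantiles

Fix an integer $k\ge0$. Form disjoint batches $\mathcal D_1,\dots,\mathcal D_{k+1}$ of $N=\lfloor n/(k+1)\rfloor$ observations each. For $1\le r\le N$, let $\max^{(r)}$ denote the $r$-th largest of $N$ values.

For $g:\mathcal X\to(-\infty,\infty]$ define
$$g_j(x,y)=\sup\{g(z):\ z_i=x_i\text{ for }i<j,\ \ z_i=y_i\text{ for }i\in J_j\}.$$
This splices the past of $x$ to the future of $y$, and fills the window between them in the most adverse way. Put
$$(T_lg)(x)=\max_{1\le j\le p}\ \max^{(r)}_{y\in\mathcal D_l}\ g_j(x,y).$$
The estimator is
$$\widehat Q=\max^{(r)}_{x\in\mathcal D_{k+1}}(T_k\cdots T_1h)(x).\tag{2.1}$$
To estimate $Q_h(\alpha)$ we take $r=\lceil N\alpha^{1/(k+1)}\rceil$. For $k=0$ this is a sample quantile.

The operators also act on sets. Let $S_j(A)$ be the set of pairs $(x,y)$ for which some $z\in A$ agrees with $x$ before $j$ and with $y$ on $J_j$. Define
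$$T_lA=\{x:\ \text{for some }j,\ (x,y)\in S_j(A)\text{ for at least }r\text{ of the }y\in\mathcal D_l\}.$$
Then $\{T_lg>c\}=T_l\{g>c\}$, the map $T_l$ preserves inclusions, and
$$A\subset T_lA,\qquad (T_lA)^+\subset T_l(A^+).\tag{2.2}$$
For the first inclusion take $j=p$, so that $J_j$ is empty. For the second, let $x\in T_lA$ through the index $j$, and let $x'$ differ from $x$ within one window. Replace the first $j-1$ coordinates of each witness $z\in A$ by those of $x'$. This gives witnesses in $A^+$ for $x'$.

**Remark 1.** (i) Suppose that $h$ is increasing and each $\mathcal X_j\subset\mathbb R$ has a largest element. All the suprema are then attained at those elements, and (2.1) needs at most $N(pN)^k$ evaluations of $h$.

(ii) For $h(x)=\sum_jf_j(x_j)$ with each $f_j$ bounded above, the cost is $O(np)$. Normalise so that $\sup f_j=0$, and put $s_j(x)=\sum_{i<j}f_i(x_i)$. The function $h$ has the form $\max_{j\le p+1}(s_j+b_j)$, with $b_{p+1}=0$ and all other $b_j=-\infty$. The operator $T_l$ preserves this form and replaces $b_j$, for $j\le p$, by
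$$\max^{(r)}_{y\in\mathcal D_l}\ \max_{j\le q\le p+1}\Big\{b_q+\sum_{j+m<i<q}f_i(y_i)\Big\}.$$
For each $y$, the inner maxima are found in one backward pass.

### 2.3 A two-sided maximal inequality

Let $\mathbf Y\sim\mu$. For a set $A$ put
$$W_j(x)=P\{(x,\mathbf Y)\in S_j(A)\},\qquad W^*=\max_jW_j .$$
The set $\{W^*\ge t\}$ is the population version of $T_lA$ with $t=r/N$. The next lemma shows that it is $1/t$ times as likely as $A$, up to one window. Repeating the operation therefore turns a rare event into an observable one, with a known change in probability.

**Lemma 1.** For $0<t\le1$,
$$\min\Big\{1,\frac{\mu(A)-\beta}{t}\Big\}\ \le\ \mu(W^*\ge t)\ \le\ \frac{\mu(A^+)+\beta}{t}.$$

**Proof.** For every event $E$ determined by $X_1,\dots,X_j$, the definition of $\beta_j$ gives
$$\big|P\{E,\ (\mathbf X,\mathbf X)\in S_j(A)\}-\mathrm E\{1_EW_j(\mathbf X)\}\big|\le\beta_j.\tag{2.3}$$
Moreover $x\in A$ implies $(x,x)\in S_j(A)$, which in turn implies $x\in A^+$.

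Let $\tau$ be the first $j$ with $W_j(\mathbf X)\ge t$, and let $\tau=\infty$ if there is none. The event $\{\tau=j\}$ is determined by $X_1,\dots,X_{j-1}$. By (2.3),
$$tP(\tau=j)\le P(\tau=j,\ \mathbf X\in A^+)+\beta_j .$$
Summing over $j$ gives the upper bound.

The function $W_1$ is constant. If $W_1\ge t$, the lower bound is trivial. Otherwise $2\le\tau\le p$ whenever $\mathbf X\in A$, because $W_p=1$ on $A$. The event $\{\tau=j+1\}$ is determined by $X_1,\dots,X_j$, and $W_j<t$ on it. Hence (2.3) gives
$$P(\tau=j+1,\ \mathbf X\in A)\le tP(\tau=j+1)+\beta_j .$$
Summing over $j<p$ gives $\mu(A)\le tP(\tau\le p)+\beta$. ∎

## 3 Finite-sample and asymptotic properties

Let $B,B_0,B_1,\dots$ be independent $\mathrm{Beta}(r,N+1-r)$ variables. Their distribution function is $H(a)=P\{\mathrm{Bin}(N,a)\ge r\}$. We first transfer Lemma 1 to the random set $T_lA$.

**Lemma 2.** Let $A$ be a fixed analytic set.

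(i) If $\mu(A)\ge\beta$ and $g:[0,1]\to[0,\infty]$ is continuous, convex and non-increasing, then
$$\mathrm E\,g\{\mu(T_lA)\}\le \mathrm E\,g\big(\min\{1,(\mu(A)-\beta)/B\}\big).$$

(ii) If $1\le s<r$, then $\mathrm E\,\mu(T_lA)^s\le p\,\{\mu(A^+)+\beta\}^s\,\mathrm EB^{-s}$.

**Proof.** Put $R=T_lA$, $\pi(x)=P(x\in R)$ and $\Pi(v)=\mu(\pi\ge v)$. By Fubini's theorem, $\mathrm E\mu(R)=\int_0^1\Pi(v)\,dv$. For $c\in[0,1]$ and $v_0=P\{\mu(R)>c\}$, the same theorem gives
$$\mathrm E\{\mu(R)-c\}_+\le\int\min(\pi,v_0)\,d\mu-cv_0=\int_0^{v_0}\{\Pi(v)-c\}\,dv\le\int_0^1\{\Pi(v)-c\}_+\,dv .$$
A piecewise linear convex function is an affine function plus a positive combination of the functions $(\cdot-c)_+$. By monotone approximation, every continuous convex $g:[0,1]\to[0,\infty]$ therefore satisfies
$$\mathrm E\,g\{\mu(R)\}\le\int_0^1g\{\Pi(v)\}\,dv.\tag{3.1}$$

The definition of $R$ gives $H(W^*)\le\pi\le pH(W^*)$. Since $H$ is strictly increasing,
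$$\Pi\{pH(t)\}\le\mu(W^*\ge t)\le\Pi\{H(t)\}.$$
For (i), substitute $v=H(t)$ in (3.1) and use the lower bound of Lemma 1. For (ii), take $g(a)=a^s$, substitute $v=pH(t)$, and use the upper bound. ∎

The main result holds for every Borel $h$ and every $p$.

**Theorem 1.** Let $\epsilon,\delta\in(0,1)$, $t=\alpha^{1/(k+1)}$ and $r=\lceil Nt\rceil$. Suppose that
$$t\le\frac12,\qquad Nt\ge\frac{64(k+1)^2}{\epsilon^2}\log\frac{4p}{\delta},\qquad\beta\le\frac{\epsilon\alpha}{8(k+1)}.\tag{3.2}$$
Then, with probability at least $1-\delta$,
$$Q_h\{(1+\epsilon)\alpha\}\ \le\ \widehat Q\ \le\ Q_{h^{+k}}\{(1-\epsilon)\alpha\}\ \le\ Q_h\{(1-\epsilon)\alpha\}+k\omega.\tag{3.3}$$

**Proof.** Put $u=\epsilon/\{8(k+1)\}\le1/8$ and $s=\lceil u^{-1}\log(4p/\delta)\rceil$. Then $e^{-us}\le\delta/4$ and $p^{1/s}\le e^u$. By (3.2), $s\le2uNt$. As $r-1<Nt\le r$, it follows that
$$\mathrm EB^s=\prod_{i=1}^s\frac{r-1+i}{N+i}\le(te^{2u})^s,\qquad \mathrm EB^{-s}=\prod_{i=1}^s\frac{N+1-i}{r-i}\le(e^{4u}/t)^s.\tag{3.4}$$
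For real $c$, put $A=\{h>c\}$ and $a_l=\mu(T_l\cdots T_1A)$, with $a_0=\mu(A)$. We have $\widehat Q>c$ if and only if at least $r$ points of $\mathcal D_{k+1}$ lie in $T_k\cdots T_1A$. Hence
$$P(\widehat Q>c)=\mathrm EH(a_k).\tag{3.5}$$

*Lower bound.* Let $c<Q_h\{(1+\epsilon)\alpha\}$. Then $a_0>(1+\epsilon)\alpha\ge e^{5(k+1)u}\alpha$. By (2.2) we have $a_l\ge a_0$, so that $a_l-\beta\ge(1-u)a_l\ge e^{-2u}a_l$.

Apply Lemma 2(i) with $g(a)=a^{-s}$, conditionally on the first $l-1$ batches. With $\nu=(te^{4u})^s$, this and (3.4) give
$$\mathrm Ea_l^{-s}\le1+\nu\,\mathrm Ea_{l-1}^{-s}.$$
Since $te^{5u}\le e^{5/8}/2<1$, we have $\nu\le e^{-us}\le\delta/4$. Markov's inequality gives $1-H(a)\le\nu a^{-s}$. Therefore
$$P(\widehat Q\le c)\le\nu\,\mathrm Ea_k^{-s}\le\sum_{l=1}^k\nu^l+\nu^{k+1}a_0^{-s}\le\frac\delta3+\frac\delta4 .$$
Now let $c$ increase to $Q_h\{(1+\epsilon)\alpha\}$.

*Upper bound.* Let $c=Q_{h^{+k}}\{(1-\epsilon)\alpha\}$, which we may assume finite. Then $\mu(A^{+k})\le(1-\epsilon)\alpha$. Let $d_l$ be the $L^s$ norm of $\mu\{T_l\cdots T_1(A^{+(k-l)})\}$. Repeated use of (2.2) gives
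$$\{T_{l-1}\cdots T_1(A^{+(k-l)})\}^+\subset T_{l-1}\cdots T_1(A^{+(k-l+1)}).$$
Apply Lemma 2(ii) conditionally on the first $l-1$ batches, and then Minkowski's inequality. This yields $d_l\le(e^{5u}/t)(d_{l-1}+\beta)$, and hence $d_k\le(e^{5u}/t)^k(d_0+k\beta)$. Also
$$d_0+k\beta\le(1-7\epsilon/8)\alpha\le e^{-7(k+1)u}t^{k+1}.$$
Since $H(a)\le a^s\mathrm EB^{-s}$, (3.4) and (3.5) give
$$P(\widehat Q>c)\le(e^{4u}d_k/t)^s\le e^{-us}\le\delta/4 .$$

The error probabilities add to less than $\delta$. The last inequality in (3.3) follows from $h^{+k}\le h+k\omega$. ∎

The largest of $N$ observations is exceeded by a new one with probability at most $1/(N+1)$, and the mass above it is stochastically bounded by a beta variable (Wilks 1941). With $r=1$, the estimator (2.1) extends these facts to much smaller probabilities.

**Theorem 2.** Let $\beta=0$ and $r=1$. Then $\bar F(\widehat Q)$ is stochastically no larger than $B_0B_1\cdots B_k$. In particular, for $\xi$ independent of the data,
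$$P(\xi>\widehat Q)\le(N+1)^{-(k+1)}.$$
In the other direction, $P(\widehat Q>c)\le p^kN^{k+1}P\{h^{+k}(\mathbf X)>c\}$ for every $c$.

**Proof.** For $a\ge0$ put $g_l(a)=P(B_0\cdots B_l>a)$. Then $g_0(a)=(1-a)_+^N$ and $g_l(a)=\mathrm Eg_{l-1}(a/B)$. So each $g_l$ is continuous, convex and non-increasing, and vanishes on $[1,\infty)$. By (3.5) and Lemma 2(i),
$$P(\widehat Q\le c)=\mathrm Eg_0(a_k)\le\mathrm Eg_1(a_{k-1})\le\dots\le g_k\{\bar F(c)\}.$$
For $0<a<1$, we have $\bar F(\widehat Q)>a$ if and only if $\widehat Q<Q_h(a)$. Letting $c$ increase to $Q_h(a)$ gives $P\{\bar F(\widehat Q)>a\}\le g_k(a)$. Integrating over $a$ gives the displayed bound.

Finally, a union bound and (2.3) give
$$\mathrm E\mu(T_lA)\le N\sum_j\int W_j\,d\mu\le pN\mu(A^+).$$
Iterate this with (2.2) as above, and use $H(a)\le Na$ in (3.5). ∎

For instance, $n=3000$ and $k=2$ give a threshold with exceedance probability below $10^{-9}$ for every $m$-dependent law. Products of beta variables also arise in idealised splitting, where exact conditional simulation is assumed (Guyader, Hengartner and Matzner-Løber 2011).

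We now let $p$, $h$, $\mu$, $\alpha$ and the windows depend on $n$. Put $L=\log(1/\alpha)$, and consider the following conditions.

- **A1.** $\log p\le n^{o(1)}$, and $\log n\le L\le n^\theta$ for a constant $\theta<1/3$.
- **A2.** $\beta=o(\alpha/L)$.

Fix $0<\eta<1-3\theta$ and take $k=\lceil L/(\eta\log n)\rceil-1$. If $\alpha=n^{-\gamma}$ with $\gamma$ fixed, we may instead take $k=\lfloor\gamma\rfloor$. In both cases $k=O(L/\log n)$.

**Corollary 1.** Under A1 and A2, (3.3) holds with probability tending to one for some sequence $\epsilon=\epsilon_n\to0$. Moreover:

(i) Suppose that $k\omega=o(|Q_h(\alpha)|)$, and that $Q_h(\alpha')/Q_h(\alpha)\to1$ whenever $\alpha'/\alpha\to1$. Then $\widehat Q/Q_h(\alpha)\to1$ in probability.

(ii) Suppose that $\log\bar F$ is Lipschitz with constant $\lambda_n$ on $(-\infty,Q_h(\alpha/2)+k\omega]$, and that $\lambda_nk\omega\to0$. Then $\bar F(\widehat Q)/\alpha\to1$ in probability.

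**Proof.** For the first choice of $k$ and large $n$, we have $n^{-\eta}\le t\le n^{-\eta/2}$ and $k+1\le L$. Hence $Nt/(k+1)^2\ge n^{1-3\theta-\eta}/2$. For the second choice, $t\to0$ and $Nt\asymp n^{1-\gamma/(k+1)}$. In both cases (3.2) holds with $\epsilon$ and $\delta$ tending slowly to zero.

Part (i) follows at once. In case (ii), (3.3) implies
$$(1-\epsilon)e^{-\lambda_nk\omega}\le\bar F(\widehat Q)/\alpha\le1+\epsilon .\qquad∎$$

**Example 1: Autoregression.** Gong et al. (2015) simulate from an AR(2) process with normal or $t_4$ innovations. Its stationary version is absolutely regular with a geometric rate (Mokkadem 1988). Let $\alpha=n^{-\gamma}$, and let $p$ grow at most polynomially in $n$. Then A2 holds when $m$ is a large multiple of $\log n$. If each component changes $h$ by at most $1/p$, then $k\omega=O(p^{-1}\log n)$. This is $o(p^{-1/2})$ once $p\gg\log^2n$. Only the mixing rate is used, and not the form of the model.

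**Example 2: Order statistics.** Let $h$ be the $q$-th largest of $p$ real components, with $q>k(m+1)$. Here $\omega$ may be infinite. But $h^{+k}$ is at most the $\{q-k(m+1)\}$-th largest component. So (3.3) shows that, up to the factor $1\pm\epsilon$ in the level, the error is at most a shift of $k(m+1)$ ranks. This holds however heavy the marginal tails are.

## 4 Optimality

Let $G$ be a graph on $\{1,\dots,p\}$. Call two vertex sets *separated* if they are disjoint and no edge joins them. Let $\mathcal P(G)$ be the set of laws on $[0,1]^p$ under which $\mathbf X_S$ and $\mathbf X_{S'}$ are independent for all separated $S,S'$. If $G_m$ joins the indices at distance at most $m$, then $\mathcal P(G_m)$ consists of the $m$-dependent laws. Let $\mathcal H$ be the set of Borel functions on $[0,1]^p$ that change by at most one when one coordinate changes.

Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. The *minimax error* $R_n(G,\alpha)$ is the infimum of those $\rho\ge0$ such that every $h\in\mathcal H$ admits an estimator $\widetilde Q$ with
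$$\inf_{\mu\in\mathcal P(G)}P\big[\,Q_h\{(1+\epsilon)\alpha\}-\rho\le\widetilde Q\le Q_h\{(1-\epsilon)\alpha\}+\rho\,\big]\ge1-\delta .$$
The estimator may depend on $h$ and $G$, and the graph may change with $n$.

We use the following two-point argument. Suppose that $\mu_0,\mu_1\in\mathcal P(G)$ and $h\in\mathcal H$ satisfy
$$\mu_0(h=0)=1,\quad\mu_1(h\le\Delta)=1,\quad\mu_1(h=\Delta)=2\alpha,\quad n\,d_{\rm TV}(\mu_0,\mu_1)\to0.\tag{4.1}$$
Both quantiles then equal $0$ under $\mu_0$ and $\Delta$ under $\mu_1$. If $\rho<\Delta/2$, the two target intervals are disjoint, so the two success probabilities add to at most $1+o(1)$. Hence $R_n\ge\Delta/2$ for large $n$.

### 4.1 Sequences

**Theorem 3.** Let $\gamma>1$ be a fixed non-integer and $k=\lfloor\gamma\rfloor$. If $p\ge k(m+1)$ and $\log p\le n^{o(1)}$, then for all large $n$,
$$R_n(G_m,n^{-\gamma})=k(m+1)/2 .$$
This value is attained by $\widehat Q-k(m+1)/2$.

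**Proof.** We have $\beta=0$, and $\omega\le m+1$ for $h\in\mathcal H$. The upper bound therefore follows from Theorem 1.

For the lower bound let $h(x)=\sum_jx_j$, and let $\mu_0$ be the point mass at $0$. Under $\mu_1$, each of $k$ disjoint runs of $m+1$ components consists of ones with probability $(2\alpha)^{1/k}$, independently of the other runs. All remaining entries are zero. Since $\gamma>k$, we have $nk(2\alpha)^{1/k}\to0$. Thus (4.1) holds with $\Delta=k(m+1)$. ∎

The laws in this proof are degenerate. The next result shows that the obstruction persists when $\xi$ is a sum of i.i.d. uniform variables. It identifies the levels at which a threshold can be calibrated for such a law while remaining safe for all 1-dependent laws.

**Theorem 4.** Assume A1 and $\log n\ll L\ll p$, and let $m=1$. There are a function $h$ with $\omega\le6$ and 1-dependent laws $\mu_0,\mu_1$ with the following properties. Under $\mu_0$, $\xi$ is a sum of $p$ independent uniform variables, and:

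(i) If $L^3/(p\log^2n)\to0$, the estimator of Corollary 1 satisfies $\bar F(\widehat Q)/\alpha\to1$ in probability under $\mu_0$.

(ii) If $L^3/(p\log^2n)\to\infty$, every estimator with $\bar F(\widetilde Q)=O_P(\alpha)$ under $\mu_1$ satisfies $\bar F(\widetilde Q)/\alpha\to0$ in probability under $\mu_0$.

In each statement $\bar F$ refers to the law generating the data.

**Proof.** Let $V_1,\dots,V_p$ be independent and uniform on $[-1,1]$. Let $S$ be their sum, and put $\Lambda(c)=-\log P(S>c)$. The function $\Lambda$ is convex, because $S$ has a log-concave density. By the moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1), $\Lambda(c)\sim3c^2/(2p)$ for $\sqrt p\ll c\ll p$. The solution of $\Lambda(c_0)=L$ thus satisfies $c_0\sim(2pL/3)^{1/2}$, and convexity gives
$$\Lambda'(c)\sim(6L/p)^{1/2}\quad\text{whenever }c\sim c_0.\tag{4.2}$$
Since $\mathrm Ee^{\lambda V_1}\le e^{\lambda^2/6}$, a sum of $\ell$ of the $V_j$ exceeds $y>0$ with probability at most $\exp\{-3y^2/(2\ell)\}$.

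Divide the indices into $K=\lfloor L/(300\log n)\rfloor$ consecutive blocks whose lengths differ by at most one. Call a block *high* if its $V_j$ sum to more than $c_0/(10K)$. Let $X_j=(V_j,Z_j)$ with $Z_j\in\{0,1\}$. Let $h$ be $S$ plus the number of blocks whose bits have odd parity.

Given the $V_j$, draw the bits independently across blocks, uniformly subject to a prescribed parity. Under $\mu_0$ every parity is even. Under $\mu_1$ the parity is odd exactly in the high blocks. Under both laws the blocks are independent, and deleting one component of a block makes its other components independent. So both laws are 1-dependent. Part (i) follows from (4.2) and Corollary 1(ii).

For (ii), a block is high with probability at most $\exp\{-(1+o(1))L/(100K)\}\le n^{-3+o(1)}$. As $K\le n$, this gives $n\,d_{\rm TV}(\mu_0,\mu_1)\to0$.

If $S>0.9c_0$ and at most $K/2$ blocks are high, then the high blocks sum to more than $0.8c_0$. This has probability at most $2^K\exp\{-(1.28+o(1))L\}=o(\alpha)$. As $K=o(c_0)$, it follows that
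$$\mu_1(h>c_0+K/4)\ge P(S>c_0-K/4)-o(\alpha).$$
Now $K(L/p)^{1/2}\to\infty$. By (4.2),
$$\mu_1(h>c_0+K/4)/\alpha\to\infty,\qquad\mu_0(h>c_0+K/4)/\alpha\to0 .$$
An estimator as in (ii) must exceed $c_0+K/4$ with probability tending to one under $\mu_1$. It therefore does so under $\mu_0$ as well, which proves (ii). ∎

### 4.2 General dependency graphs

A *tree decomposition* of $G$ is a tree whose nodes $v$ carry sets of vertices $I_v$, called bags. Every vertex and every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree. The *treewidth* $w$ is the least possible size of the largest bag, minus one. The *pathwidth* $w'$ is defined in the same way with paths in place of trees.

We use three published facts.

- There is a family $\mathcal B$ of connected vertex sets, no two of them separated, such that no set of $w$ vertices meets them all (Seymour and Thomas 1993).
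- The vertices can be ordered so that, for each $j$, at most $w'$ vertices after $j$ have a neighbour in $\{1,\dots,j\}$ (Kinnersley 1992).
- $w'=O\{(w+1)\log p\}$ (Bodlaender 1998).

**Theorem 5.** Let $\gamma>1$ be fixed and $\log p\le n^{o(1)}$. For all large $n$ and every graph $G$ on $p$ vertices,
$$\frac{w+1}2\le R_n(G,n^{-\gamma})\le\frac{\lfloor\gamma\rfloor(w'+1)}2.\tag{4.3}$$
If $\gamma<2$, then also
$$R_n(G,n^{-\gamma})\le\frac{w+1}2+\frac1n.\tag{4.4}$$

**Proof of (4.3).** Use the ordering above. Let the window $I_j$ consist of $j$ and the later vertices with a neighbour in $\{1,\dots,j\}$. Then $\beta=0$ and $\omega\le w'+1$, so Theorem 1 gives the upper bound.

The lower bound uses additive secret sharing (Benaloh and Leichter 1990). Let $\zeta$ be a random bit. Given $\zeta$, and independently for each $C\in\mathcal B$, draw bits $(Z_{C,j})_{j\in C}$ uniformly subject to having parity $\zeta$. Let $X_j\in[0,1]$ encode all the bits $Z_{C,j}$ with $j\in C$.

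Let $S,S'$ be separated. They cannot both contain a member of $\mathcal B$, so suppose that $S'$ contains none. By connectedness, each $C\in\mathcal B$ either lies in $S$ or has a vertex outside $S\cup S'$. In the second case its bits in $S\cup S'$ are independent and fair, given $\zeta$. Hence $\mathbf X_{S'}$ is independent of $(\zeta,\mathbf X_S)$. The law of $\mathbf X$ therefore lies in $\mathcal P(G)$, whatever the law of $\zeta$.

Let $\mu_0$ and $\mu_1$ correspond to $P(\zeta=1)=0$ and $P(\zeta=1)=2\alpha$. Let $h$ be the Hamming distance to the support of $\mu_0$, truncated at $w+1$. To change all the parities one must alter a vertex in every $C\in\mathcal B$. So $h=w+1$ when $\zeta=1$, and (4.1) holds with $\Delta=w+1$. ∎

**Proof of (4.4).** *Step 1: the decomposition.* Take a tree decomposition with at most $p$ nodes and bags of size at most $w+1$. Root it, and duplicate bags so that every node has at most two children. There are then at most $2p$ nodes. Call two distinct nodes *unrelated* if neither is an ancestor of the other.

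For $i=1,2$, let $C_v^i$ be the set of vertices outside $I_v$ that occur in the subtree of the $i$-th child of $v$. It is empty if there is no such child. Put $D_v=C_v^1\cup C_v^2$, and let $C_v^3$ be the complement of $D_v\cup I_v$. The definition of a tree decomposition gives the following.

- **T1.** The sets $C_v^1,C_v^2,C_v^3$ are pairwise separated. The three corresponding subvectors of $\mathbf X$ are therefore independent.
- **T2.** If $u$ is in the subtree of the $i$-th child of $v$, then $D_u\subset C_v^i$. If $u$ and $v$ are unrelated, then $D_u\subset C_v^3$.
- **T3.** If $u$ is the $i$-th child of $v$, then $C_v^i$ and $C_u^3$ are separated.

For a Borel set $A$, let $A_v$ be the set of points that agree with a point of $A$ outside $I_v$. Sets that do not depend on the coordinates in $I_v$ will also be regarded as sets of vectors indexed by the other coordinates. Put
$$W_v(x)=P\{(x_{D_v},\mathbf X_{C_v^3})\in A_v\}.$$
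If $u$ is the $i$-th child of $v$, then T2, T3 and $A\subset A_u$ give
$$P(\mathbf X\in A\mid\mathbf X_{C_v^i})\le W_u(\mathbf X).\tag{4.5}$$

*Step 2: reduction to a test.* We construct a test with the following properties, uniformly in $G$, $A$ and $\mu\in\mathcal P(G)$.

(a) If $\mu(\bigcup_vA_v)\le(1-\epsilon)\alpha$, it accepts with probability $o\{1/(np)\}$.

(b) If $\mu(A)>(1+\epsilon)\alpha$, it accepts with probability tending to one.

This suffices. Apply the test to $A=\{h>c\}$ at the points $c=\inf h+i/n$, $-1\le i\le np$. Let $\hat c$ be the largest accepted point, or $\inf h$ if there is none. Note that $\bigcup_vA_v\subset\{h>c-w-1\}$. Use (b) at the last grid point below $Q_h\{(1+\epsilon)\alpha\}$, and (a) with a union bound. With probability tending to one,
$$Q_h\{(1+\epsilon)\alpha\}-1/n\le\hat c\le Q_h\{(1-\epsilon)\alpha\}+w+1 .$$
The estimator $\hat c-(w+1)/2$ then gives (4.4).

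*Step 3: the test.* Put $M=\lceil\log^2(np)\rceil$ and $t=4\sqrt\alpha$. Form $3M+2$ batches of size $N=\lfloor n/(3M+2)\rfloor$. Then $Nt=n^{1-\gamma/2+o(1)}$.

Let $\widehat W_v(x)$ be the empirical version of $W_v(x)$ from the first batch. Say that $v$ *fires* at $x$ if $\widehat W_v(x)\ge t$. This depends only on $x_{D_v}$. The root fires at every point of $A$, since its set $C_v^3$ is empty.

Let $\mathcal E$ be the set of $x$ at which some node fires although $W_v(x)<t/2$, or fails to fire although $W_v(x)>2t$. Chernoff's bounds give $\mathrm E\mu(\mathcal E)\le2pe^{-Nt/6}$. So $\mu(\mathcal E)\le\alpha^2/p$, except with probability $o\{1/(np)\}$. We condition on a first batch for which this holds.

Order the nodes so that each comes after its descendants, and define three sets.

- $F_v$ is the set where $v$ fires and none of its proper descendants does.
- $O_v$ is the set where some earlier node unrelated to $v$ fires.
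- $E_v=F_v\setminus O_v$ is the set where $v$ is the first node to fire.

By T2, $F_v$ depends only on $x_{D_v}$, and $O_v$ only on $x_{C_v^3}$. The sets $E_v$ are disjoint and cover $A$. Put $q=\sum_v\mu(E_v)$ and $q_v=\sum_{u<v}\mu(E_u)$, so that $\mu(O_v)\le q_v\le q$.

For three points $y=(y^1,y^2,y^3)$, let $[y]_v$ take its coordinates in $C_v^i$ from $y^i$. If the three points are independent with law $\mu$, then by T1 $[y]_v$ has the law of $\mathbf X$ outside $I_v$. Given three batches, let $Z$ be the average of
$$\sum_v1\{[y]_v\in E_v\cap A_v\}$$
over the $N^3$ triples with one point from each batch. Then
$$\mathrm EZ=\sum_v\mu(E_v\cap A_v)\le\mu\Big(\bigcup_vA_v\Big).\tag{4.6}$$

Let $\hat q$ be the frequency of $\bigcup_vE_v$ in the second batch. Compute independent copies $Z_1,\dots,Z_M$ of $Z$ from the remaining batches. The test accepts if $\hat q\ge t$ or $\min_iZ_i\ge\alpha$.

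*Step 4: proof of (a).* Conditioning on $\mathbf X_{D_v}$ gives
$$\mu(E_v\cap A_v)\ge\int_{F_v}(W_v-q_v)_+\,d\mu\ge\{\mu(E_v)-\mu(\mathcal E)\}(t/2-q_v)_+ .$$
Sum over $v$ and compare the sum with an integral. By (4.6), for large $n$,
$$(1-\epsilon)\alpha\ge\int_0^q(t/2-z)_+\,dz-2\alpha^2 .$$
If $q\ge t/2$, the integral equals $t^2/8=2\alpha$, which is a contradiction for large $n$. Thus $q<t/2$, and $P(\hat q\ge t)\le e^{-Nt/6}$. By (4.6) and Markov's inequality, $P(\min_iZ_i\ge\alpha)\le(1-\epsilon)^M$. Both bounds are $o\{1/(np)\}$.

*Step 5: proof of (b).* If $q>2t$, then $\hat q\ge t$ with probability tending to one. So assume $q\le2t$. By independence, $\mu(E_v)\ge(1-q)\mu(F_v)$. Hence, for large $n$,
$$\sigma:=\sum_v\mu(F_v)\le3t .$$

Put $A'=A\setminus\mathcal E$ and $a=\mu(A')$. Then $a\ge(1+\epsilon/2)\alpha$ for large $n$. Let $\Psi_v(y)$ be the conditional probability of $A'\cap E_v$ given that the coordinates outside $I_v$ equal $[y]_v$. Let $Z'$ be the average of $\Psi=\sum_v\Psi_v$ over the same triples as $Z$. Then $Z\ge Z'$ almost surely, and $\mathrm EZ'=a$.

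Evaluate $\Psi$ at independent $\mathbf Y^1,\mathbf Y^2,\mathbf Y^3$ with law $\mu$. The Hoeffding decomposition gives
$$\operatorname{Var}Z'\le\frac1N\sum_{i=1}^3\operatorname{Var}\mathrm E(\Psi\mid\mathbf Y^i)+\frac{\mathrm E\Psi^2}{N^2}.\tag{4.7}$$
We bound these terms in turn. Note that $\Psi_v\le\chi_v$, where $\chi_v$ is the indicator of $F_v$ evaluated at $(\mathbf Y^1_{C_v^1},\mathbf Y^2_{C_v^2})$.

For $i=3$, this gives $\mathrm E(\Psi\mid\mathbf Y^3)\le\sigma$. The corresponding variance is at most $\sigma a$.

For $i=1$, $\mathrm E(\Psi\mid\mathbf Y^1)$ has the law of $\sum_vf_v$, where $f_v=P(A'\cap E_v\mid\mathbf X_{C_v^1})$. Nodes without a first child contribute constants and can be omitted. By T1 and T2, $f_u$ and $f_v$ are independent unless $u=v$ or one node lies in the subtree of the first child of the other. Fix $u$, and sum over $v=u$ and the ancestors $v$ of this kind. For these $C_u^1\subset C_v^1$, so
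$$\sum_v\mathrm E(f_uf_v)=\sum_v\mathrm E(f_u1_{A'\cap E_v})\le\mathrm E(f_u1_A)=\mathrm E\{1_{A'\cap E_u}P(A\mid\mathbf X_{C_u^1})\}.$$
On $A'\cap E_u$ the first child of $u$ does not fire, and the point lies outside $\mathcal E$. By (4.5), the last expectation is at most $2t\mu(A'\cap E_u)$. The variance is therefore at most $4ta$. The same bound holds for $i=2$.

To bound $\mathrm E\Psi^2$, fix $u$ and condition on $(\mathbf Y^1_{C_u^1},\mathbf Y^2_{C_u^2},\mathbf Y^3)$, which determines $\Psi_u$. By T1 and T2 we have the following.

- If $v$ is unrelated to $u$, the conditional mean of $\chi_v$ is $\mu(F_v)$. These means add to at most $\sigma$.
- If $u$ is in the subtree of the $i$-th child of $v$, the conditional mean of $\chi_v$ is $P(F_v\mid\mathbf X_{C_u^i})$ evaluated at $\mathbf Y^i$. The sets $F_v$ for the ancestors $v$ of $u$ are disjoint, so these means add to at most one for each of $i=1,2$.

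Counting the diagonal terms and both orders of the ancestor pairs gives $\mathrm E\Psi^2\le(5+\sigma)a$. Now (4.7) yields
$$\frac{\operatorname{Var}Z'}{a^2}\le\frac{11t}{N\alpha}+\frac6{N^2\alpha}=O\Big(\frac1{N\sqrt\alpha}\Big)=o\Big(\frac1M\Big).$$
By Chebyshev's inequality and a union bound, $\min_iZ_i\ge\alpha$ with probability tending to one. This proves (b). ∎

**Remark 2.** (i) Knowing the marginal distributions does not reduce the error in Theorem 3 when $m\ge1$ and $p\ge2k(m+1)$. In a run of $2m+2$ indices, take the pairs $\{i,i+m\}$ for $1\le i\le m$, together with $\{2m+1,2m+2\}$. These pairs are disjoint and connected, and no two are separated. In each of $k$ disjoint runs, share an independent bit $\zeta$ over the pairs as in the proof of (4.3). Use each share as the first binary digit of its component, and let all other digits be independent and fair. Every marginal is then uniform. Let $h$ count the pairs of odd parity. Taking $P(\zeta=1)$ equal to $0$ or $(2\alpha)^{1/k}$ gives (4.1) with $\Delta=k(m+1)$.

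(ii) Bounded degree does not make the error small. The $\sqrt p\times\sqrt p$ grid has treewidth and pathwidth $\sqrt p$. Its minimax error is therefore of order $\sqrt p$ for each fixed $\gamma>1$, whereas for a path the error is bounded.

## Conclusions

Quantiles far outside the range of the data can be estimated without a parametric model for the tails or for the dependence. Up to a small relative error in the level, reaching $n^{-\gamma}$ costs the effect of $\lfloor\gamma\rfloor$ windows of components. This puts the observation of Gong et al. (2015) in a form that holds for every function of a weakly dependent sequence. For bounded differences, $m$-dependence and non-integer $\gamma$, the cost is exactly minimax. For a general dependency graph, the cost of the first step beyond the sample is determined by its treewidth.

The method needs independent copies of the vector and a known bound on the dependence. It is informative when a few windows have little effect on $h$, and gives nothing for a sum of heavy-tailed variables without a known upper bound. The constants in (3.2) have not been tuned, and we have not studied the estimator by simulation. For general graphs and $\gamma\ge2$, the bounds in (4.3) may differ by a factor of order $\gamma\log p$, and we have not determined the exact value.

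## References

Au, S.-K. and Beck, J.L. (2001). Estimation of small failure probabilities in high dimensions by subset simulation. *Probabilistic Engineering Mechanics*, **16**, 263–277.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. In *Advances in Cryptology, CRYPTO '88*, 27–35. Springer.

Bertsekas, D.P. and Shreve, S.E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Bodlaender, H.L. (1998). A partial $k$-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, **209**, 1–45.

Cérou, F. and Guyader, A. (2007). Adaptive multilevel splitting for rare event analysis. *Stochastic Analysis and Applications*, **25**, 417–443.

De Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

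Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli*, **21**, 957–1001.

Duffy, K. and Metcalfe, A.P. (2005). The large deviations of estimating rate functions. *Journal of Applied Probability*, **42**, 267–274.

Gong, J., Li, Y., Peng, L. and Yao, Q. (2015). Estimation of extreme quantiles for functions of dependent random variables. *Journal of the Royal Statistical Society, Series B*, **77**, 1001–1024. Preprint on arXiv, 2013.

Gundy, R.F. (1969). On the class $L\log L$, martingales, and singular integrals. *Studia Mathematica*, **33**, 109–118.

Guyader, A., Hengartner, N. and Matzner-Løber, E. (2011). Simulation and estimation of extreme quantiles and extreme probabilities. *Applied Mathematics and Optimization*, **64**, 171–196.

Holzman, R., Moran, S. and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces. arXiv:2603.24493.

Huang, Z., Lam, H. and Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. arXiv:2401.00172.

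Kinnersley, N.G. (1992). The vertex separation number of a graph equals its path-width. *Information Processing Letters*, **42**, 345–350.

Künsch, H.R. (1989). The jackknife and the bootstrap for general stationary observations. *The Annals of Statistics*, **17**, 1217–1241.

Kuntz, J., Crucinio, F.R. and Johansen, A.M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, **32**, article 12.

Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, **16**, 671–677.

Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Processes and their Applications*, **29**, 309–315.

Seymour, P.D. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, **58**, 22–33.

Stein, E.M. (1969). Note on the class $L\log L$. *Studia Mathematica*, **32**, 305–310.

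Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, **81**, 73–205.

Wilks, S.S. (1941). Determination of sample sizes for setting tolerance limits. *The Annals of Mathematical Statistics*, **12**, 91–96.

Yiou, P. and Jézéquel, A. (2020). Simulation of extreme heat waves with empirical importance sampling. *Geoscientific Model Development*, **13**, 763–781.
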